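\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{\textbf{An Entropy-Stabilizing Scale for the Robust Rao Test}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Rao-type test of order $\beta$, based on the density power divergence, changes when the data are transformed. We ask on which scale it is consistent and keeps its level under gross outliers. For a simple null hypothesis in a natural exponential family at most one scale can achieve this. It is given explicitly by the convolution power of order $1+\beta$ of the family. Apart from isolated values of $\beta$, it is the original scale only for the normal family. For testing a mean with unknown dispersion, we prove under regularity conditions that a scale which removes the influence of gross outliers exists only in the normal, gamma and inverse Gaussian models.
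\end{abstract}

\section{Introduction}

The score test of Rao (1948) gives the same answer whether a lifetime is recorded as $x$, as $\log x$ or as $1/x$. For a simple null hypothesis in a full exponential family it is also consistent against every alternative. It is not robust, since one wild observation can decide its outcome.

Basu, Ghosh, Martin and Pardo (2019) obtained tests with bounded influence by using the estimating function of the density power divergence (DPD) of Basu et al.\ (1998) in place of the score. These Rao-type tests weight an observation by a power of its density, so they depend on the scale on which it is recorded. Their consistency is proved under the assumption that the expected estimating function does not vanish at the alternative (Theorem 5 of that paper). Their stable level under $10\%$ of distant outliers is demonstrated for a normal mean.

Our purpose is to find the scales on which these two properties hold in other models. There are three main results.

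\begin{enumerate}
\item In a natural exponential family, both properties require the scale to make the R\'{e}nyi entropy of order $1+\beta$ constant. We determine when such a scale exists, and show that it is unique and explicit (Theorem \ref{main}). For $\beta=1$ it exists, and gives bounded influence, in every log-concave family (Theorem \ref{bound}).

\item A non-normal regular family with bounded densities has constant entropy on the original scale for at most finitely many $\beta\in(0,1]$. If it is log-concave and infinitely divisible, there is no such $\beta$ (Theorem \ref{rigid}). For every other $\beta$, the untransformed test fails at almost every null value.

\item If the dispersion is a nuisance parameter, a suitable scale exists in exactly three exponential dispersion models (Theorem \ref{composite}).
\end{enumerate}

Several lines of earlier work are related. Fujisawa and Eguchi (2008) showed that distant outliers can bias the minimum DPD estimator. Their remedy is to change the divergence, which leads to the normalized estimating equation of Windham (1995). Martin (2026) treats the exponent of a power transformation as a second tuning parameter of the DPD in exponential regression, and compares efficiencies, sensitivities and biases. Bianco et al.\ (2005) and Kobayashi and Watanabe (2020, 2024) showed that deviance-weighted scores need no centering in the normal, gamma and inverse Gaussian models. The sufficiency part of Theorem \ref{composite} is essentially their observation. These results on scales and centering concern particular models, whereas we give necessary and sufficient conditions over all scales. The same three models are those with an exact renormalized saddlepoint approximation (Daniels, 1980; Bl{\ae}sild and Jensen, 1985), and the last step of our necessity proof follows that classification. The inconsistency found by Freedman (2007) has a different cause, the use of observed information.

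Section 2 fixes the notation. Simple and composite null hypotheses are treated in Sections 3 and 4. Section 5 bounds the influence functions on the new scale, Section 6 contains examples, and Section 7 concludes.

\section{The density power divergence and the scale}

Let $\{P_\theta\}$ be a smooth model of mutually equivalent distributions, with score $s_\theta$. A \emph{scale} is a $\sigma$-finite measure $\nu$ equivalent to them, and $f_\theta=dP_\theta/d\nu$. On the line, using $\nu(dx)=|t'(x)|dx$ amounts to applying the usual procedure to the transformed data $t(X_i)$. Throughout, $\beta>0$ and $q=1+\beta$. Put
\begin{gather*}
\psi_\theta=s_\theta f_\theta^\beta,\qquad \xi_\beta(\theta)=E_\theta[\psi_\theta],\qquad u_\beta(x,\theta)=\psi_\theta(x)-\xi_\beta(\theta),\\
J_\beta(\theta)=E_\theta[\psi_\theta s_\theta^T],\qquad K_\beta(\theta)=\mathrm{Cov}_\theta[\psi_\theta].
\end{gather*}
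For a $p$-dimensional parameter, the Rao-type test of $H_0:\theta=\theta_0$ rejects when
\[
R_{\beta,n}(\theta_0)=nU_{\beta,n}^TK_\beta^{-1}(\theta_0)U_{\beta,n}>\chi^2_{p,\alpha},
\qquad U_{\beta,n}=\frac1n\sum_{i=1}^nu_\beta(X_i,\theta_0).
\]
Proportional scales give the same test and will be identified.

In Sections 3 and 5 the model is a natural exponential family on $\R^p$,
\[
P_\theta(dx)=e^{\theta^Tx-\kappa(\theta)}P(dx),\qquad\theta\in\Theta=\mathrm{int}\{\kappa<\infty\},
\]
where $0\in\Theta$ and the probability measure $P$ is not concentrated on a hyperplane. We write $\mu=\nabla\kappa$ and $\Sigma=\nabla^2\kappa$, so that $s_\theta(x)=x-\mu(\theta)$. Let $C$ be the interior of the convex hull of the support. The map $\mu:\Theta\to C$ is injective. The family is \emph{regular} if $\{\kappa<\infty\}$ is open, and then $\mu$ is onto (Barndorff-Nielsen, 1978).

The \emph{J{\o}rgensen set} $\Lambda$ consists of those $\lambda>0$ for which $\lambda\kappa$ is, on $\Theta$, the cumulant function of a probability measure $P^{*\lambda}$. It contains the positive integers, and equals $(0,\infty)$ when $P$ is infinitely divisible. For $\lambda\in\Lambda$, let $P^{[\lambda]}$ be the image of $P^{*\lambda}$ under $y\mapsto y/\lambda$, and put
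\[
P_\theta^{[\lambda]}(dx)=e^{\lambda\{\theta^Tx-\kappa(\theta)\}}P^{[\lambda]}(dx).
\]
For integer $\lambda$ this is the distribution of the mean of $\lambda$ observations from $P_\theta$.

We fix versions $f_\theta(x)=f_0(x)e^{\theta^Tx-\kappa(\theta)}$ on a sample space of full measure, and use the following conditions.

\begin{itemize}
\item[(A1)] Each $f_\theta$, $\theta\in\Theta$, is bounded.
\item[(A2)] The sample space is contained in $C$, and $f_0(x)\to0$ as $x$ tends to any point of $\partial C$.
\end{itemize}

Applying (A1) at the points $\theta\pm\delta e_j$ shows that $f_\theta$ decays exponentially in $\|x\|$. Hence $\psi_\theta$ is bounded and decays exponentially. Condition (A2) says that observations near the boundary are downweighted too, and it is void when $C=\R^p$. The matrix $J_\beta$ is positive definite. So is $K_\beta$, because $v^TJ_\beta=0$ whenever $v^T\psi_\theta$ is constant.

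We shall need one standard fact.

\begin{lemma}\label{escape}
If the family is regular and $B\subset C$ is compact, then $\sup_{x\in B}\{\theta^Tx-\kappa(\theta)\}\to-\infty$ as $\theta$ leaves the compact subsets of $\Theta$. In particular $P_\theta(B)\to0$.
\end{lemma}

\begin{proof}
The function $E_0[\{v^T(X-x)\}_+]$ is continuous and positive for $\|v\|=1$ and $x\in B$, so it exceeds some $c>0$. Therefore $e^{\kappa(\theta)-\theta^Tx}\geq c\|\theta\|$, which covers the case $\|\theta\|\to\infty$. If $\theta$ tends to a point of $\partial\Theta$, then $\kappa(\theta)\to\infty$ by regularity and Fatou's lemma.
\end{proof}

\section{Scales for testing simple null hypotheses}

\subsection{The stabilizing scale}

Call a sequence of sample points $y_n$ \emph{remote} if $\sqrt n\,\psi_\theta(y_n)\to0$ for every $\theta$. Under (A1) it suffices that $\|y_n\|/\log n\to\infty$. Under (A2), $y_n$ may also approach a boundary point fast enough. We consider samples of size $n$ from
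\[
G_{n,\theta,\epsilon}=(1-\epsilon)P_\theta+\epsilon\,\delta_{y_n},\qquad 0\leq\epsilon<1,
\]
where $y_n$ is remote and $\epsilon$ is fixed. The next proposition shows that the centering term decides both level and consistency.

\begin{proposition}\label{point}
Assume (A1), fix $\theta_0\in\Theta$, and write $\xi=\xi_\beta(\theta_0)$, $K=K_\beta(\theta_0)$.
\begin{enumerate}
\item[a)] If $\xi=0$, then $R_{\beta,n}(\theta_0)$ converges in law to $(1-\epsilon)\chi_p^2$ under $G_{n,\theta_0,\epsilon}$. The power under $G_{n,\theta,\epsilon}$ tends to one for every $\theta\neq\theta_0$.
\item[b)] If $\xi\neq0$, then $R_{\beta,n}(\theta_0)/n\to\epsilon^2\xi^TK^{-1}\xi$ in probability under $G_{n,\theta_0,\epsilon}$. Thus the level tends to one for every $\epsilon>0$.
\item[c)] If $\xi\neq0$, the family is regular and (A2) holds, then $E_{\theta_1}[u_\beta(X,\theta_0)]=0$ for some $\theta_1\neq\theta_0$. The limiting power under $P_{\theta_1}$ is less than one.
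\end{enumerate}
\end{proposition}

\begin{proof}
Let $F(\theta)=E_\theta[\psi_{\theta_0}]$. The summands of $U_{\beta,n}$ are bounded, and under $G_{n,\theta,\epsilon}$ their mean is
\begin{equation}\label{mean}
(1-\epsilon)F(\theta)-\xi+o(n^{-1/2}).
\end{equation}
Since $F(\theta_0)=\xi$, the law of large numbers gives b).

Suppose $\xi=0$. For $\theta=\theta_0$ the covariance of the summands tends to $(1-\epsilon)K$, and the central limit theorem gives the first claim of a). Next,
\[
F(\theta)=E_\theta[f_{\theta_0}^\beta]\,\{\mu_*(\theta)-\mu(\theta_0)\},
\]
where $\mu_*$ is the mean map of the exponential family generated by $f_{\theta_0}^\beta\,dP$. This map is injective, so $\theta_0$ is the only zero of $F$. The second claim now follows from (\ref{mean}).

For c), note that $\psi_{\theta_0}$ is bounded and tends to zero off the compact subsets of $C$. By Lemma \ref{escape}, $F$ tends to zero off the compact subsets of $\Theta$. Hence $\Omega=\{\|F\|>\|\xi\|/2\}$ has compact closure in $\Theta$. The ray $\{t\xi:t\geq1\}$ misses $F(\partial\Omega)$ and eventually leaves the bounded set $F(\overline\Omega)$. So the Brouwer degree of $F$ on $\Omega$ at $\xi$ is zero. The Jacobian matrix of $F$ at $\theta_0$ is $J_\beta(\theta_0)$, so the degree would be one if $\theta_0$ were the only solution of $F=\xi$. There is therefore a second solution $\theta_1$. Under $P_{\theta_1}$, $\sqrt n\,U_{\beta,n}$ has a centered nondegenerate normal limit, which gives positive probability to the acceptance ellipsoid.
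\end{proof}

\begin{definition}
A scale $\nu$ is stabilizing, for the tuning parameter $\beta$, if $I_q(\theta)=\int f_\theta^q\,d\nu$ is finite and does not depend on $\theta\in\Theta$.
\end{definition}

Equivalently, the R\'{e}nyi entropy of order $q$ relative to $\nu$ is constant over the model.

\begin{theorem}\label{main}
Fix $\beta>0$.
\begin{enumerate}
\item[a)] A stabilizing scale exists if and only if $q\in\Lambda$ and $P^{[q]}$ is equivalent to $P$. It is then unique, and is given by
\begin{equation}\label{scale}
\frac{d\nu}{dP}=\left(\frac{dP^{[q]}}{dP}\right)^{-1/\beta}.
\end{equation}
On this scale
\begin{equation}\label{score}
u_\beta(x,\theta)=\{x-\mu(\theta)\}\frac{dP_\theta^{[q]}}{dP_\theta}(x),\qquad J_\beta(\theta)=\frac{\Sigma(\theta)}{q}.
\end{equation}
\item[b)] Let $\nu$ satisfy (A1) and be stabilizing. Then, for every $\theta_0$ and every fraction $\epsilon<1$ of remote outliers, the test has limiting level at most $\alpha$ and is consistent against all $\theta\neq\theta_0$.
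\item[c)] Let $\nu$ satisfy (A1) and not be stabilizing. Then, for Lebesgue-almost every $\theta_0$, any fraction $\epsilon>0$ of remote outliers drives the level to one. If the family is regular and (A2) holds, the test of each such $\theta_0$ is also inconsistent on uncontaminated data.
\end{enumerate}
\end{theorem}

\begin{proof}
We have
\begin{equation}\label{laplace}
I_q(\theta)=e^{-q\kappa(\theta)}\int e^{q\theta^Tx}f_0^\beta(x)\,P(dx).
\end{equation}
A stabilizing $\nu$ can be multiplied by a constant so that $I_q\equiv1$. By (\ref{laplace}) and the uniqueness of Laplace transforms, $I_q\equiv1$ if and only if $q\in\Lambda$ and $f_0^\beta\,dP=dP^{[q]}$. Since $f_0=dP/d\nu$ may be any positive finite function, this proves the criterion and (\ref{scale}). It also gives $f_\theta^\beta=dP_\theta^{[q]}/dP_\theta$. The distribution $P_\theta^{[q]}$ has mean $\mu(\theta)$ and covariance $\Sigma(\theta)/q$, whence $\xi_\beta\equiv0$ and (\ref{score}).

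Under (A1), $I_q$ is finite on $\Theta$. By (\ref{laplace}) it is real analytic, and $\nabla I_q=q\,\xi_\beta$. If $I_q$ is not constant, the zeros of $\xi_\beta$ therefore form a null set. Parts b) and c) follow from Proposition \ref{point}.
\end{proof}

\begin{remark}
\normalfont The constancy of $I_q$ does not refer to coordinates on the sample space. The test based on (\ref{score}) thus has the same invariance under transformations of the data as the classical Rao test. For $\beta=1$ its weight is the density of the mean of two observations divided by the density of one.
\end{remark}

\subsection{The original scale}

Suppose that $P$ has a Lebesgue density $h$. By the \emph{original scale} we mean Lebesgue measure on $\{h>0\}$. It is stabilizing for every $\beta$ when $P$ is normal. The converse rests on the following lemma. The estimate of sublevel sets in its proof is a standard argument from Caffarelli's theory of the Monge--Amp\`{e}re equation; see Guti\'{e}rrez (2001, Chapter 3).

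\begin{lemma}\label{MA}
Let the family be regular and not normal, and suppose that $0<a\leq\det\Sigma(\theta)\leq b<\infty$ on $\Theta$. Then there is an integer $m\geq1$ such that $m\lambda$ is an integer for every $\lambda\in\Lambda$.
\end{lemma}

\begin{proof}
Translate $P$ to have mean zero, so that $\kappa\geq\kappa(0)=0$. By Lemma \ref{escape} with $B=\{0\}$, the open convex set $S_t=\{\kappa<t\}$ has compact closure in $\Theta$ for each $t>0$. By John's theorem there is an affine bijection $A$ such that $\Omega=A(S_t)$ contains the open unit ball and lies in the ball of radius $p$ about the origin. The convex function $w(y)=\kappa(A^{-1}y)/t-1$ vanishes on $\partial\Omega$ and satisfies $w\geq-1$. For some $\rho>0$ we have $a\rho\leq\det\nabla^2w\leq b\rho$.

We use two results from Guti\'{e}rrez (2001, Section 1.4). The comparison principle says that if $w,\tilde w$ are convex on a bounded domain, $\det\nabla^2w\geq\det\nabla^2\tilde w$, and $w\leq\tilde w$ on the boundary, then $w\leq\tilde w$ inside. Apply it on the unit ball with $\tilde w=(a\rho)^{1/p}(\|y\|^2-1)/2$. At $y=0$ it gives $a\rho\leq2^p$, so $\det\nabla^2w\leq2^pb/a$. Aleksandrov's inequality, for a convex function vanishing on the boundary of a bounded convex domain, reads
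\[
|w(y)|^p\leq c_p\,(\mathrm{diam}\,\Omega)^{p-1}\,\mathrm{dist}(y,\partial\Omega)\int_\Omega\det\nabla^2w .
\]
Since $|w|\geq1/2$ on $A(S_{t/2})$, this set is at distance at least $\delta=\delta(p,a,b)>0$ from $\partial\Omega$. Dilating it about $A(0)$ by the factor $r=1+\delta/(2p)$ moves each point by less than $\delta$. Hence $rS_{t/2}\subset S_t$ for all $t$, and so $r^kS_1\subset S_{2^k}$ for all $k\geq1$. It follows that $\Theta=\R^p$ and that $\kappa$ grows at most polynomially.

Choose $v$ such that $v^TX$ is not normal under $P$. Then $M(z)=E_0[e^{zv^TX}]$ is entire and of finite order. If it had no zero, Hadamard's theorem would make it the exponential of a polynomial. But a characteristic function of that form is normal (Marcinkiewicz, 1939). So $M$ has a zero $z_0$, of some multiplicity $m$.

For $\lambda\in\Lambda$, the corresponding transform $M_\lambda$ of $P^{*\lambda}$ is entire. The identity $M_\lambda'/M_\lambda=\lambda M'/M$ holds on the real axis, and hence as an identity of meromorphic functions. Comparing residues at $z_0$ shows that $\lambda m$ is an integer.
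\end{proof}

\begin{theorem}\label{rigid}
Consider a regular, non-normal family whose members have bounded Lebesgue densities. Let $\mathcal{E}$ be the set of $\beta>0$ for which the original scale is stabilizing.
\begin{enumerate}
\item[a)] Every bounded subset of $\mathcal{E}$ is finite.
\item[b)] If $h$ is log-concave, then $\mathcal{E}\subset\{1/m,2/m,\ldots\}$ for some integer $m$.
\item[c)] If $h$ is log-concave and infinitely divisible, then $\mathcal{E}$ is empty.
\end{enumerate}
\end{theorem}

\begin{proof}
a) Since $f_\theta$ is bounded and decays exponentially, $q\mapsto I_q(\theta)$ is analytic on $\{\mathrm{Re}\,q>0\}$. If $\mathcal{E}$ has a bounded infinite subset, it follows that $I_q(\theta)=I_q(0)$ for all $q>0$ and all $\theta$. By Theorem \ref{main}, $(1,\infty)\subset\Lambda$, and $f_\theta^n/I_n(0)$ is the density of the mean of $n$ observations from $P_\theta$.

For a bounded density with finite covariance, the densities of the standardized means converge uniformly to the normal density (Bhattacharya and Ranga Rao, 1976, Theorem 19.1). Therefore
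\[
\frac{\|f_\theta\|_\infty^n}{I_n(0)}\sim\left(\frac{n}{2\pi}\right)^{p/2}\{\det\Sigma(\theta)\}^{-1/2},
\qquad
\left(\frac{\|f_\theta\|_\infty}{\|f_0\|_\infty}\right)^n\longrightarrow\left(\frac{\det\Sigma(0)}{\det\Sigma(\theta)}\right)^{1/2}.
\]
A geometric sequence of this form with a finite positive limit is identically one. Thus $\det\Sigma$ is constant, and Lemma \ref{MA} contradicts $(1,\infty)\subset\Lambda$.

b) and c) A log-concave density $g$ with mean zero and identity covariance is bounded by a constant depending only on $p$ (Lov\'{a}sz and Vempala, 2007, Theorem 5.14). This bounds $\int g^q$ from above. The ball of radius $\sqrt{2p}$ has probability at least $1/2$, so H\"{o}lder's inequality bounds $\int g^q$ from below. By an affine change of variables, $I_q(\theta)\{\det\Sigma(\theta)\}^{\beta/2}$ lies between two positive constants depending only on $p$ and $\beta$.

If $\mathcal{E}$ is not empty, Lemma \ref{MA} therefore applies. Each $\beta\in\mathcal{E}$ has $1+\beta\in\Lambda$, so $m\beta$ is an integer. Also $\Lambda\neq(0,\infty)$, so $P$ is not infinitely divisible.
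\end{proof}

If $h$ is continuous on $\R^p$, the original scale satisfies (A2). For such a family and $\beta\notin\mathcal{E}$, the untransformed test is inconsistent at almost every null value. In particular this holds for all sufficiently small $\beta>0$, although the test with $\beta=0$ is always consistent.

\section{Scales for testing composite null hypotheses}

Example 3 of Basu et al.\ (2019) tests a normal mean with unknown variance. We extend it to exponential dispersion models (J{\o}rgensen, 1997). Let $P$ be infinitely divisible on $\R$ and let $X\sim P_\theta^{[\lambda]}$. The parameters are the mean $\mu$, which ranges over $\mathcal{M}=\kappa'(\Theta)$, and the precision $\lambda>\lambda_0$, for some fixed $\lambda_0\geq0$. The variance is $V(\mu)/\lambda$. The density relative to $\nu$ is $f(x;\mu,\lambda)$, and the score $s$ has components
\[
s_1=\lambda(x-\mu)/V(\mu),\qquad s_2=s_2(x;\lambda)=\partial_\lambda\log f(x;\mu,\lambda).
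\]
We assume the following conditions.

\begin{itemize}
\item[(C1)] For some $a>0$, the characteristic function of $P_\theta$ is $O(|t|^{-a})$ as $|t|\to\infty$, locally uniformly in $\theta$.
\item[(C2)] $\nu(dx)=v(x)dx$, with $v$ positive and continuously differentiable on $C$. The density $f$ is positive and continuous on $C$, and continuously differentiable in $\lambda$.
\item[(C3)] For each $\mu$, $E_{\mu,\lambda}[(1+\|s\|^4)(1+f^{2\beta})]$ is locally bounded in $\lambda$ and grows at most polynomially as $\lambda\to\infty$.
\end{itemize}

The Rao-type statistic for $H_0:\mu=\mu_0$ is $n(Q^TU_{\beta,n})^2/(Q^TK_\beta Q)$, evaluated at the restricted minimum DPD estimator. Here $Q=(1,-J_{12}/J_{22})^T$, and $J_{ij}$ are the entries of $J_\beta$. A fraction $\epsilon/\sqrt n$ of outliers at $y$ gives the statistic, under $H_0$, the noncentrality $\epsilon^2\{Q^Tu_\beta(y)\}^2/(Q^TK_\beta Q)$; see Basu et al.\ (2019, Theorem 15). At remote points $Q^Tu_\beta(y)$ tends to $-Q^T\xi_\beta$. So remote outliers lose their influence exactly when
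\begin{equation}\label{cond}
\xi_1J_{22}=\xi_2J_{12},\qquad\text{where }\xi_\beta=(\xi_1,\xi_2)^T.
\end{equation}
This condition allows the two components of $\xi_\beta$ to cancel, so Theorem \ref{main} does not decide it.

\begin{theorem}\label{composite}
Assume (C1)--(C3) and fix any $\beta>0$. Then (\ref{cond}) holds for all $(\mu,\lambda)$ if and only if, after an affine change of $x$ and a rescaling of $\lambda$, one of the following is true:
\begin{enumerate}
\item[i)] the model is normal and $\nu(dx)=dx$;
\item[ii)] the model is gamma and $\nu(dx)=x^{-1}dx$, which is the scale of $\log x$;
\item[iii)] the model is inverse Gaussian and $\nu(dx)=x^{-3/2}dx$, which is the scale of $x^{-1/2}$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $x\in\mathcal{M}$ let $\theta_x$ solve $\kappa'(\theta_x)=x$, and put $D(x,\mu)=(\theta_x-\theta_\mu)x-\kappa(\theta_x)+\kappa(\theta_\mu)$. Then
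\[
f(x;\mu,\lambda)=e^{-\lambda D(x,\mu)}f(x;x,\lambda).
\]

\emph{Sufficiency.} In the three cases $f(x;x,\lambda)$ does not depend on $x$. Hence $\int(x-\mu)e^{-\tau D}d\nu=0$ for all $\tau>0$. Differentiating in $\tau$ gives $\int(x-\mu)De^{-\tau D}d\nu=0$. Since $s_2+D$ is constant in $x$, the choice $\tau=q\lambda$ yields $\xi_1=J_{12}=0$.

\emph{Necessity, Step 1: the saddlepoint expansion.} For large $\lambda$, Fourier inversion gives
\[
v(x)f(x;x,\lambda)=\frac{\lambda}{2\pi}\int e^{\lambda\chi_x(t)}dt,\qquad\chi_x(t)=\kappa(\theta_x+it)-\kappa(\theta_x)-itx .
\]
The L\'{e}vy--Khintchine formula gives $\chi_x(t)=O(1+t^2)$. Together with (C1), this shows that the range $|t|\geq\delta$ contributes an exponentially small amount to the integral and to its $\lambda$-derivative. Laplace's method (Daniels, 1954) applies to both integrals. It yields, locally uniformly in $x\in\mathcal{M}$,
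\begin{equation}\label{saddle}
\log f(x;x,\lambda)=\tfrac12\log\frac{\lambda}{2\pi}+\sum_{j=0}^ka_j(x)\lambda^{-j}+O(\lambda^{-k-1}),
\end{equation}
and also the termwise $\lambda$-derivative of (\ref{saddle}), with remainder $O(\lambda^{-k-2})$.

Here $a_0=-\log(v\sqrt V)$. Let $\rho_l=\kappa^{(l)}(\theta_x)/V(x)^{l/2}$ and let $N$ be standard normal. For $j\geq1$, $a_j$ is the coefficient of $\lambda^{-j}$ in the formal series $\log E\exp\{\sum_{l\geq3}\rho_l(iN)^l\lambda^{1-l/2}/l!\}$. In particular,
\begin{equation}\label{coef}
8a_1=\rho_4-\tfrac53\rho_3^2,\qquad
48a_2=-\rho_6+4\rho_4^2+7\rho_3\rho_5-25\rho_3^2\rho_4+15\rho_3^4 .
\end{equation}

\emph{Step 2: every $a_k$ is constant.} Let $k\geq0$ and suppose that $a_j$ is constant for all $j<k$. Fix $\mu$ and a compact neighborhood $B\subset\mathcal{M}$ of it. Put
\[
\Delta(x)=a_k(x)-a_k(\mu),\qquad b(\lambda)=\tfrac12\log\frac{\lambda}{2\pi}+\sum_{j=0}^ka_j(\mu)\lambda^{-j}.
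\]
Let $\bar E$ denote expectation under the parameter $(\mu,q\lambda)$, and define
\begin{align*}
Z&=(X-\mu)\sqrt{q\lambda/V(\mu)}, &
W&=\frac{f(X;\mu,\lambda)^q}{f(X;\mu,q\lambda)}\,e^{b(q\lambda)-qb(\lambda)},\\
T&=2q\lambda\,s_2(X;\lambda), &
T_0&=2q\lambda\{s_2(X;q\lambda)+b'(\lambda)-b'(q\lambda)\}.
\end{align*}
Condition (\ref{cond}) becomes
\begin{equation}\label{cond2}
\bar E[ZW]\,\bar E[T^2W]=\bar E[TW]\,\bar E[ZTW].
\end{equation}
The mean of $X$ does not depend on $\lambda$. By (C3) and Fubini's theorem, $E_{\mu,\lambda}[(X-\mu)s_2]=0$ for almost every $\lambda$. So we can let $\lambda\to\infty$ through values for which $\bar E[Z]=\bar E[ZT_0]=0$. For these values,
\begin{equation}\label{center}
\bar E[ZW]=\bar E[ZW-Z],\qquad\bar E[ZTW]=\bar E[ZTW-ZT_0].
\end{equation}

The event $X\notin B$ has exponentially small probability under both precisions $\lambda$ and $q\lambda$. Moreover $\bar E[\,\cdot\,W]=e^{b(q\lambda)-qb(\lambda)}E_{\mu,\lambda}[\,\cdot\,f^\beta]$. By (C3) and the Cauchy--Schwarz inequality, that event contributes an exponentially small amount to every term of (\ref{cond2}) and (\ref{center}).

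On $B$, with $\gamma=q-q^{-k}>0$, Step 1 gives
\[
\log W=\gamma\lambda^{-k}\Delta(X)+O(\lambda^{-k-1}),\qquad
T-T_0=-2k\gamma\lambda^{-k}\Delta(X)+O(\lambda^{-k-1}).
\]
Let $\eta=\gamma\,a_k'(\mu)\sqrt{V(\mu)/q}$, and recall that $D(x,\mu)\sim(x-\mu)^2/\{2V(\mu)\}$ as $x\to\mu$. As functions of $Z=z$, locally uniformly,
\[
T\to q-z^2,\qquad\lambda^{k+1/2}(W-1)\to\eta z,\qquad\lambda^{k+1/2}(T-T_0)\to-2k\eta z .
\]
On $B$ these three quantities are bounded by a constant multiple of $1+z^2$, and $W$ is bounded. Also $Z$ converges to a standard normal variable, with all its moments. Writing $ZTW-ZT_0=ZT(W-1)+Z(T-T_0)$ on $B$, we obtain
\begin{align*}
\bar E[TW]&\to\beta, & \lambda^{k+1/2}\bar E[ZW]&\to\eta,\\
\bar E[T^2W]&\to\beta^2+2, & \lambda^{k+1/2}\bar E[ZTW]&\to\eta(\beta-2-2k).
\end{align*}
In the limit, (\ref{cond2}) reads $2\eta\{1+(k+1)\beta\}=0$. Hence $a_k'(\mu)=0$. Since $\mu$ was arbitrary, the induction is complete.

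\emph{Step 3: identification of the model.} The constancy of $a_0$ gives $v\propto V^{-1/2}$. Write $r=\rho_3$ and $c=8a_1$, and let a dot denote the operator $V^{-1/2}d/d\theta$. Then $\dot\rho_l=\rho_{l+1}-\frac l2r\rho_l$. Starting from $\rho_4=\frac53r^2+c$, we find successively
\[
\dot r=\tfrac16r^2+c,\qquad\rho_5=\tfrac{35}9r^3+\tfrac{16}3cr,\qquad\rho_6=\tfrac{35}3r^4+\tfrac{233}9cr^2+\tfrac{16}3c^2 .
\]
Substitution in (\ref{coef}) gives $48a_2=-\frac29c(r^2+6c)$. As $a_2$ is constant, either $r$ is constant or $c=0$. In terms of the variance function,
\[
r=2(V^{1/2})',\qquad c=3V^{2/3}(V^{1/3})''.
\]
So $V$ is constant, or the square of an affine function, or the cube of one. The variance function determines the family, and these cases are the normal, gamma and inverse Gaussian models.
\end{proof}

\section{Robustness analysis}

We return to simple null hypotheses. The second order influence function of the test is $2u_\beta^TK_\beta^{-1}u_\beta$, and the power influence function is linear in $u_\beta$ (Basu et al., 2019, Section 5). The next theorem shows that both are bounded and redescend to zero on the stabilizing scale. Put
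\[
D_\theta(x)=\kappa^*(x)-\theta^Tx+\kappa(\theta)\geq0,\qquad\kappa^*(x)=\sup_\tau\{\tau^Tx-\kappa(\tau)\}.
\]

\begin{theorem}\label{bound}
Let $P$ have a log-concave density $h$ and let $\beta\in\Lambda$. Suppose that $C=\R^p$, or that $P^{[\beta]}$ has the same support as $P$. Then the stabilizing scale (\ref{scale}) exists and satisfies (A1) and (A2), and
\[
\|u_\beta(x,\theta)\|\leq(qe)^p\,\|x-\mu(\theta)\|\,e^{-\beta D_\theta(x)},\qquad x\in C .
\]
\end{theorem}

\begin{proof}
Since $P^{*q}=P*P^{*\beta}$, the measure $P^{[q]}$ is carried by $\overline C$ and has density
\[
h^{[q]}(x)=q^p\int h(qx-y)\,P^{*\beta}(dy).
\]
This is positive for $x\in C$, because the open set $qx-C$ either is $\R^p$ or contains the point $\beta x$ of the support of $P^{*\beta}$. So the scale exists, by Theorem \ref{main}.

An integrable log-concave function decays exponentially, and hence the family is regular. Given $x\in C$, choose $\tau$ with $\mu(\tau)=x$, and let $h_\tau$ be the Lebesgue density of $P_\tau$. The supremum of a log-concave density is at most $e^p$ times its value at the mean (Fradelizi, 1997). By the tilted form of the last display, the density of $P_\tau^{[q]}$ at $x$ is at most $q^p\sup h_\tau\leq(qe)^ph_\tau(x)$. Thus $f_\tau^\beta(x)\leq(qe)^p$. Since $f_\theta(x)=f_\tau(x)e^{-D_\theta(x)}$, we get (A1) and the stated bound.

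Finally, let $z\in\partial C$, with an outer normal $v$. The supporting hyperplane has probability zero, so $E_0[e^{tv^T(X-z)}]\to0$ as $t\to\infty$. Hence $\kappa^*(z)=\infty$. By lower semicontinuity $D_0(x)\to\infty$ as $x\to z$, which gives (A2).
\end{proof}

The hypotheses on $\beta$ always hold for $\beta=1$. For that value, every log-concave family has exactly one scale satisfying (A1) and (A2) on which the test is consistent for all null values.

\section{Examples}

\subsection{Example 1 (Gamma model with known shape)}

Here (\ref{scale}) gives $\nu(dx)=dx/x$ for every $\beta$. To see the difference this makes, take the density $\rho^2xe^{-\rho x}$, the hypothesis $\rho=1$, and $\beta=1$. On the original scale $\psi(x)=(x-2)xe^{-x}$, and
\[
E_\rho[\psi]=\frac{2\rho^2(1-2\rho)}{(1+\rho)^4},\qquad\xi=-\frac18,\qquad K=\frac{16}{243}-\frac1{64}.
\]
The equation $E_\rho[\psi]=\xi$ reduces to $(\rho-1)(\rho^3-27\rho^2-5\rho-1)=0$, which has the root $\rho_1\approx27.19$. The variance of $\psi$ there is about $0.112K$. So when the true mean is smaller than the hypothesized one by the factor $\rho_1$, the $5\%$ test has limiting power below $10^{-8}$.

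On the logarithmic scale $\psi(x)\propto(x-2)x^2e^{-x}$, and the test is consistent. No local power is lost. The Pitman efficiency relative to the classical Rao test is $0.64$, against $0.62$ on the original scale.

\subsection{Example 2 (Hyperbolic secant model)}

The density $h(x)=1/\{2\cosh(\pi x/2)\}$ is log-concave and infinitely divisible, with $V(\mu)=1+\mu^2$. By Theorem \ref{rigid} the original scale fails for every $\beta$. By Theorem \ref{bound} a stabilizing scale with bounded influence exists for every $\beta$. For $\beta=1$ we have $h^{[2]}(x)=2x/\sinh(\pi x)$, so
\[
\nu(dx)\propto\frac{\tanh(\pi x/2)}{x}\,dx .
\]
This differs from the variance-stabilizing scale $(1+x^2)^{-1/2}dx$. Once the dispersion is unknown, Theorem \ref{composite} excludes every scale satisfying (C2) and (C3).

\subsection{Example 3 (Restricted tuning parameters)}

Let $P$ be the law of the sum of $m$ independent uniform variables on $(-1,1)$. Its Laplace transform is $(\sinh z/z)^m$. The residue argument of Lemma \ref{MA} gives $\Lambda=\{1/m,2/m,\ldots\}$, and a stabilizing scale exists exactly when $m\beta$ is an integer. The case $m=1$ shows that $\beta=1$ is the only value in $(0,1]$ that serves every log-concave family.

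\subsection{Example 4 (Count data)}

Let $P$ be carried by $\{0,1,2,\ldots\}$, with positive masses $\pi_0$ and $\pi_1$ at $0$ and $1$. As $\theta\to-\infty$,
\[
e^{q\kappa(\theta)}=\pi_0^q+q\pi_0^\beta\pi_1e^\theta+o(e^\theta).
\]
The integral in (\ref{laplace}), if finite, is a constant plus $O(e^{q\theta})$. Hence no stabilizing scale exists for any $\beta>0$. In the Poisson and negative binomial models, remote outliers therefore drive the level to one at almost every null value, for every dominating measure satisfying (A1).

\section{Concluding remarks}

The behavior of the Rao-type tests for a normal mean depends on a property that almost no other exponential family has on its original scale. For simple hypotheses, the scale (\ref{scale}) is the only one that can restore this property. With unknown dispersion, gamma data should be analyzed through $\log x$ and inverse Gaussian data through $x^{-1/2}$. Where no suitable scale exists, the estimating function itself must be changed, for instance by the normalization of Windham (1995).

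One point is not settled here. Theorem \ref{rigid} leaves a discrete set of possible exceptional values of $\beta$, unless the family is log-concave and infinitely divisible. Our proof does not decide whether such values ever occur.

\end{document}
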